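# A short proof of the oracle inequality for model selection with spherically symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Fourdrinier and Pergamenshchikov (2007) established an oracle inequality for penalized selection among arbitrary estimators of a regression function observed with spherically symmetric errors. We derive it, with the same hypotheses and constants, from one identity between squared norms and one integration of the assumed tail bound. A variant of the identity lowers all three constants for the same procedure.

**Keywords** Model selection · Oracle inequality · Spherically symmetric distribution · Dependent noise

## 1 Introduction

This note concerns the choice of an estimator in the regression model

$$Y=S+\xi, \tag{1}$$

where $S=(S(x_1),\ldots,S(x_n))'$ lists the values of an unknown function at the points $x_i=i/n$. The law of the error $\xi=(\xi_1,\ldots,\xi_n)'$ is invariant under orthogonal transformations, so its components are in general dependent.

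Risk bounds for penalized least squares were developed by Barron et al. (1999) and Birgé and Massart (2001). Fourdrinier and Pergamenshchikov (2007, Theorem 1) obtained such a bound for (1) with an arbitrary estimator in each model, which allows selection among James–Stein estimators. Their proof introduces a weighted ratio process and bounds its supremum on a family of events indexed by a deviation level. It then tunes the weight and an auxiliary parameter. Konev and Pergamenchtchikov (2010) carried the result over to continuous time, and Baraud et al. (2014) studied selection among arbitrary estimators under Gaussian errors of unknown variance.

Shorter arguments are known for related theorems. The closest to ours is that of Baraud et al. (2001a, b). They bound the noise term by a supremum over the unit ball of the sum of two models, and then add up positive parts over the models. Comparable chains of inequalities appear in Bunea et al. (2007), Giraud (2015, Chap. 2) and Massart and Rivoirard (2025). We borrow the sum of two models and the final summation from this literature. Completing a square against the noise is also a familiar device; see, for example, the treatment of linear classes by Liang et al. (2015).

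Our observation is that, once the noise is projected on the sum of two models, the whole chain of inequalities can be replaced by the identity (7) below. The proof then needs no supremum over a model, no Cauchy–Schwarz or triangle inequality, and no tuning. It relies on none of the results cited above.

Section 2 states and proves the theorem, and compares the proof with the earlier ones. Section 3 lowers the constants. Conclusions are drawn in Sect. 4.

## 2 Oracle inequality for the penalization method

Write $\|\cdot\|$ for the Euclidean norm of $\mathbb R^n$, and set $(s,t)_n=n^{-1}\sum_{i=1}^n s_it_i$ and $\|t\|_n^2=\|t\|^2/n$. Besides spherical symmetry, the errors are subject to the following condition.

$\mathcal H_1$) *There are positive constants $\mu_0$, $\mu_1$ and $M^*$, the first two known, such that for all $1\le k\le n$ and $b>0$,*

$$\mathbf P\left(\xi_1^2+\cdots+\xi_k^2>b\right)\le M^*\,\mathrm e^{\mu_0k-\mu_1b}.$$

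Let $(\mathcal D_m,\ m\in\mathcal M_n)$ be a finite family of linear subspaces of $\mathbb R^n$, with $d_m=\dim\mathcal D_m$. In the original statement these are spanned by subsets of one orthonormal basis, a restriction we do not need. Let the weights $l_m\ge1$ and the finite constant $l_\infty$ satisfy

$$\sum_{m\in\mathcal M_n}\mathrm e^{-l_md_m}\le l_\infty. \tag{2}$$

For each $m$, let $\tilde S_m$ be any measurable function of $Y$ with values in $\mathcal D_m$. The contrast and the penalty are

$$\gamma_n(t)=\|t-Y\|_n^2-\|Y\|_n^2,\qquad P_n(m)=\frac{4(\mu_0+l_m)d_m}{\mu_1n}, \tag{3}$$

and the selected model is

$$\tilde m=\operatorname{argmin}_{m\in\mathcal M_n}\{\gamma_n(\tilde S_m)+P_n(m)\}, \tag{4}$$

ties being broken in any measurable way.

**Theorem 1** (Fourdrinier and Pergamenshchikov 2007) *If $\mathcal H_1$) holds then, for every $S$,*

$$\mathbf E_S\|\tilde S_{\tilde m}-S\|_n^2\le\inf_{m\in\mathcal M_n}\left\{3\,\mathbf E_S\|\tilde S_m-S\|_n^2+l_m^*P_n(m)\right\}+\frac{8M^*l_\infty}{\mu_1n}, \tag{5}$$

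*where $l_m^*=2\left(1+\dfrac{\mu_0}{\mu_0+l_m}\right)$.*

*Remark 1* Since $l_m\ge1$, we have $l_m^*P_n(m)\le8(2\mu_0+1)l_md_m/(\mu_1n)$, which gives Corollary 1 of that paper. The oracle inequality in its Theorem 4 is the case of (5) in which the $\tilde S_m$ are shrinkage estimators.

*Proof of Theorem 1* Fix $m\in\mathcal M_n$. For $\iota\in\mathcal M_n$, let $z_\iota$ be the orthogonal projection of $\xi$ on $\mathcal D_\iota+\mathcal D_m$. Put

$$u=\tilde S_{\tilde m}-S,\qquad v=\tilde S_m-S,\qquad z=z_{\tilde m}.$$

As $u-v\in\mathcal D_{\tilde m}+\mathcal D_m$, we have $(\xi,u-v)_n=(z,u-v)_n$. Hence

$$\Delta:=\gamma_n(\tilde S_{\tilde m})-\gamma_n(\tilde S_m)=\|u\|_n^2-\|v\|_n^2-2(z,u-v)_n, \tag{6}$$

and expanding the squares shows that

$$\boxed{\ \|u\|_n^2+\|u-2z\|_n^2+\|v+2z\|_n^2=3\|v\|_n^2+8\|z\|_n^2+2\Delta.\ } \tag{7}$$

By (4), $\Delta\le P_n(m)-P_n(\tilde m)$, and by (3), $l_m^*P_n(m)=2P_n(m)+8\mu_0d_m/(\mu_1n)$. Dropping the second and third squares in (7) therefore leaves

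$$\|u\|_n^2\le3\|v\|_n^2+l_m^*P_n(m)+\frac{8R_{\tilde m}}{\mu_1n},\qquad R_\iota:=\mu_1\|z_\iota\|^2-\mu_0(d_\iota+d_m)-l_\iota d_\iota. \tag{8}$$

For each fixed $\iota$, spherical symmetry gives $\|z_\iota\|^2$ the law of $\xi_1^2+\cdots+\xi_k^2$, where $k=\dim(\mathcal D_\iota+\mathcal D_m)\le d_\iota+d_m$. So $\mathcal H_1$) yields $\mathbf P(R_\iota>x)\le M^*\mathrm e^{-l_\iota d_\iota-x}$ for $x>0$, the event being empty if $k=0$. By (2),

$$\mathbf E_SR_{\tilde m}\le\int_0^\infty\sum_{\iota\in\mathcal M_n}\mathbf P(R_\iota>x)\,\mathrm dx\le M^*l_\infty. \tag{9}$$

Taking expectations in (8) and minimizing over $m$ proves (5). □

*Remark 2* The shortest earlier route that we know to (5) is to adapt the scheme of Baraud et al. (2001a, b). One starts from

$$\|u\|_n^2\le\|v\|_n^2+2(\xi,u-v)_n+P_n(m)-P_n(\tilde m)$$

and introduces the supremum $W$ of $(\xi,t)_n$ over the unit ball of $\mathcal D_{\tilde m}+\mathcal D_m$. Three inequalities follow:

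$$2(\xi,u-v)_n\le2W\|u-v\|_n\le4W^2+\tfrac14\|u-v\|_n^2\le4W^2+\tfrac12\|u\|_n^2+\tfrac12\|v\|_n^2.$$

One then absorbs $\frac12\|u\|_n^2$ into the left-hand side and identifies the law of $W$.

This chain brings in the distance $\|u-v\|_n$ only to remove it again. The detour is unnecessary because, for given $z$, the expression (6) has no term coupling $u$ with $v$. One square can thus be completed in each variable, and the result is (7).

Giraud (2015, Chap. 2) separates the two errors in another way, by adjoining the direction of $S$ to the models. That leaves two noise terms and an extra dimension to account for. In (7) the single vector $z$ serves for both errors.

## 3 Improved constants

Unequal weights on the two squares give a sharper bound for the same procedure. Set $h(A)=A$ for $0<A\le1$ and $h(A)=1+\ln A$ for $A>1$, so that $h(A)\le A$.

**Theorem 2** *If $\mathcal H_1$) holds then, for every $S$,*

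$$\mathbf E_S\|\tilde S_{\tilde m}-S\|_n^2\le\inf_{m\in\mathcal M_n}\left\{\frac{25}{9}\,\mathbf E_S\|\tilde S_m-S\|_n^2+\frac56\,l_m^*P_n(m)\right\}+\frac{20\,h(M^*l_\infty)}{3\mu_1n}.$$

*Proof* We keep the notation of Sect. 2. In place of (7), use the identity

$$\|u\|_n^2+\tfrac23\left\|u-\tfrac52z\right\|_n^2+\tfrac{10}{9}\left\|v+\tfrac32z\right\|_n^2=\tfrac{25}{9}\|v\|_n^2+\tfrac56\left(8\|z\|_n^2+2\Delta\right).$$

It holds because, by (6), both sides equal

$$\tfrac53\|u\|_n^2+\tfrac{10}{9}\|v\|_n^2+\tfrac{20}{3}\|z\|_n^2-\tfrac{10}{3}(z,u-v)_n.$$

As in (8), $8\|z\|_n^2+2\Delta\le l_m^*P_n(m)+8R_{\tilde m}/(\mu_1n)$. Since $\mathbf P_S(R_{\tilde m}>x)$ is also at most one, (9) sharpens to

$$\mathbf E_SR_{\tilde m}\le\int_0^\infty\min\{1,\,M^*l_\infty\mathrm e^{-x}\}\,\mathrm dx=h(M^*l_\infty).$$

It remains to drop the two added squares, take expectations and minimize over $m$. □

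## 4 Conclusions

The oracle inequality of Fourdrinier and Pergamenshchikov follows at full strength from the identity (7) and the integral (9). Compared with the original proof, this removes the ratio process, its weight, the family of events and the optimization. Compared with the scheme in Remark 2, the saving is smaller and lies in the deterministic part: one identity replaces a supremum, three inequalities and an absorption. The probabilistic step (9) is the usual one.

Spherical symmetry is used only to transfer $\mathcal H_1$) to the spaces $\mathcal D_\iota+\mathcal D_m$. Both theorems therefore hold for any noise whose projections on these spaces obey the same tail bound.
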